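\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{res}{Result}[section]

\newcommand{\er}{Erd\H{o}s--R\'enyi}
\newcommand{\na}{\widetilde{A}}
\newcommand{\ph}{\hat{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{A Second Moment Proof of the Tracy--Widom Limit\\
for Community Detection in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard test for community structure in a network uses the largest
eigenvalue of the adjacency matrix, centered and scaled with the observed edge
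density. Bickel and Sarkar showed that for an \er\ graph this statistic has a
Tracy--Widom limit, just as it does when the true edge probability is used.
Their proof and its later extensions control the estimation error through
rigidity of eigenvalues and isotropic delocalization of eigenvectors. In this
paper we prove the same theorem without invoking either. First, a deterministic
inequality bounds the effect of estimation by the length of a single vector.
Secondly, we bound that length by deleting one node and computing one variance.
The only result quoted from random matrix theory is the limit law for known
edge probability, from which the earlier proofs also start.
\end{abstract}

\section{Introduction}
Before dividing a network into communities, one would like evidence that it has
any. \citet{BS} treat this as a testing problem in which the null model is the
\er\ graph $G_{n,p}$, and the statistic is the largest eigenvalue of the
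standardized adjacency matrix. For known $p$ this is a Wigner matrix, and its
largest eigenvalue has Tracy--Widom fluctuations of order $n^{-2/3}$
\citep{LY}. In practice $p$ has to be estimated, which perturbs the matrix by
order $n^{-1/2}$ in operator norm. The main theorem of Bickel and Sarkar says
that the limit law survives this much larger perturbation.

The reason is that the perturbation lies along the all ones vector, to which
the leading eigenvectors are nearly orthogonal. To make this precise,
\citet{BS} expand the equation for the perturbed eigenvalue in the eigenbasis
of the Wigner matrix. They count the eigenvalues near the spectral edge with
the rigidity estimates of \citet{EYY}, and they control each of the
corresponding eigenvectors with the isotropic delocalization theorem of
\citet{BEKYY}.

For Stochastic Blockmodels with several blocks, \citet{Lei} obtains the null
distribution from the same two ingredients. \citet{HCZ} follow Lei's argument
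and allow the number of blocks to grow faster. In the random matrix literature,
\citet[Theorem~2.7]{KY} show that extreme eigenvalues barely move under
subcritical perturbations of finite rank. Once adapted to a zero diagonal, that
result would give the theorem quickly, but it rests in turn on the isotropic
local semicircle law.

These tools give far more than the problem requires. It is enough that the
squared projection of a leading eigenvector on the all ones direction be
$o_P(n^{-1/6})$, whereas isotropic delocalization gives nearly $1/n$. We show
that, because the nodes are exchangeable, a bound of order $n^{-1/5}$ follows
from a short calculation with second moments.

\section{Preliminaries and Proposed Argument}
We begin by fixing notation, which agrees with that of \citet{BS} where
possible.

\paragraph{\textsc{\er\ graphs:}}
The adjacency matrix $A$ of $G_{n,p}$ is symmetric, has zero diagonal, and has
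independent Bernoulli$(p)$ entries above the diagonal. Write $\one$ for the all
ones vector and $\e:=\one/\sqrt n$. The mean of $A$ and its estimate are
\[
P:=p(n\e\e^T-I),\qquad \widehat P:=\ph(n\e\e^T-I),\qquad
\text{where }\ \ph:=\frac{\sum_{i,j}A_{ij}}{n(n-1)}.
\]
With $d:=(n-1)p(1-p)$, the two standardized matrices are
\[
\na:=\frac{A-P}{\sqrt d},\qquad
\na':=\frac{A-\widehat P}{\sqrt{(n-1)\ph(1-\ph)}}.
\]
On the event $\ph\in\{0,1\}$, whose probability tends to zero, $\na'$ may be
defined arbitrarily. We write $\lambda_1(\cdot)$ for the largest eigenvalue and
$TW_1$ for the Tracy--Widom law of index one. The theorem to be proved is the
following.

\begin{thm}[\citealp{BS}; Theorem 2.1 of the preprint]\label{thm:TW}
For every fixed $p\in(0,1)$,
\[
n^{2/3}\bigl(\lambda_1(\na')-2\bigr)\stackrel{d}{\rightarrow}TW_1 .
\]
\end{thm}

\paragraph{\textsc{Resolvents:}}
Let $M$ be real symmetric, let $\im z=\eta>0$, and put $G=(zI-M)^{-1}$.
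Diagonalizing $M$ shows that, for every real vector $\xv$,
\begin{align}\label{eq:basic}
G^T=G,\qquad \|G\|\le 1/\eta,\qquad \im(\xv^TG\xv)=-\eta\|G\xv\|^2 .
\end{align}
Here $\|\cdot\|$ is the Euclidean or operator norm, and transposes involve no
conjugation. For a complex random variable, $\var(X):=E|X-EX|^2$.

Our argument uses the resolvent $G$ of $\na$ at the single point $z=2+i\eta$,
with $\eta=n^{-1/5}$. This $\eta$ is much larger than the estimation error.
Hence $zI-\na$ maps the leading unit eigenvector, both before and after the
perturbation, to a vector of length $O_P(\eta)$. The squared projection of
either eigenvector on $\e$ is then $O_P(\eta^2\|G\e\|^2)$, and it remains to
show that $E\|G\e\|^2=O(1/\eta)$.

\paragraph{\textsc{Relationship to earlier work.}}
The reduction to a rank one perturbation is due to \citet{BS}, and \citet{Lei}
also compares eigenvalues through the variational principle. Bounding
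eigenvectors by the resolvent is the usual route to delocalization
\citep{ESY,KY}. The Schur complement, trace and variance estimates in
Lemma~\ref{lem:res} belong to the classical Stieltjes transform proof of the
semicircle law \citep{Pastur,Bai,BaiSil}. Estimates of $\xv^TG\xv$ much sharper
than that lemma are known for general $\xv$; see \citet{KY}, \citet{XB} and,
for sparse graphs, \citet{HHW}. Our contribution is to observe that a crude
bound at one point suffices for Theorem~\ref{thm:TW}, and that by
exchangeability the classical computation of $E[G_{11}]$ gives $E[\e^TG\e]$ at
the same time.

\section{Proof of Main Result}
We quote two results. The first is the limit law for Wigner matrices.

\begin{res}[\citealp{LY}, Theorem 1.2]\label{res:LY}
Let $H=(x_{ij}/\sqrt n)$ be an $n\times n$ real symmetric matrix with
$x_{ij}$, $i\le j$, independent and centered. Suppose that the off-diagonal
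$x_{ij}$ share a fixed law of variance one, that the diagonal ones share a
fixed law of finite variance, and that $s^4\Pr(|x_{12}|\ge s)\to0$ as
$s\to\infty$. Then $n^{2/3}(\lambda_1(H)-2)\stackrel{d}{\rightarrow}TW_1$.
\end{res}

This applies to $H=\sqrt{(n-1)/n}\,\na$. The prefactor is $1+O(1/n)$, so
\begin{align}\label{eq:known}
n^{2/3}\bigl(\lambda_1(\na)-2\bigr)\stackrel{d}{\rightarrow}TW_1 .
\end{align}
The second is the Efron--Stein inequality, applied to real and imaginary parts.

\begin{res}[\citealp{BLM}, Theorem 3.1]\label{res:ES}
Let $f$ be a complex function of $N$ independent random vectors. If changing
any one of them changes $f$ by at most $\delta$, then
$\var(f)\le N\delta^2/2$.
\end{res}

Our first lemma is deterministic. It can therefore be used with a coefficient
$c$, of either sign, that depends on the matrix.

\begin{lem}\label{lem:det}
Let $M$ be real symmetric, $c\in\mathbb R$, $\im z>0$ and $G=(zI-M)^{-1}$. Then
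\[
\bigl|\lambda_1(M+c\,\e\e^T)-\lambda_1(M)\bigr|
\le |c|\,\bigl(|z-\lambda_1(M)|+2|c|\bigr)^2\,\|G\e\|^2 .
\]
\end{lem}

\begin{proof}
Let $\lambda$ and $\mu$ be the largest eigenvalues of $M$ and $M+c\,\e\e^T$,
with real unit eigenvectors $\vv$ and $\uv$. Using each as a test vector for
the other matrix gives
\begin{align}\label{eq:rayleigh}
c\,(\e^T\vv)^2\le\mu-\lambda\le c\,(\e^T\uv)^2 .
\end{align}
In particular $|\mu-\lambda|\le|c|$, so both of the vectors
\[
(zI-M)\vv=(z-\lambda)\vv,\qquad (zI-M)\uv=(z-\mu)\uv+c\,(\e^T\uv)\e
\]
have length at most $r:=|z-\lambda|+2|c|$. Thus for $\yv\in\{\uv,\vv\}$,
\[
|\e^T\yv|=\bigl|(G\e)^T(zI-M)\yv\bigr|\le r\,\|G\e\| .
\]
Substituting this in Equation~\ref{eq:rayleigh} proves the lemma.
\end{proof}

\begin{lem}\label{lem:res}
Let $z=2+i\eta$, where $\eta=\eta_n>0$ is deterministic, $\eta\to0$ and
$d\eta^4\to\infty$. Then $G=(zI-\na)^{-1}$ satisfies $E\|G\e\|^2=O(1/\eta)$.
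\end{lem}

\begin{proof}
\emph{Step 1: deleting a node.} Put $N=n-1$ and write
\[
\na=\begin{pmatrix}0&\wv^T\\ \wv&M\end{pmatrix},\qquad
R:=(zI-M)^{-1},\qquad q:=\wv^TR\wv .
\]
The entries of $\wv$ are i.i.d.\ and independent of $M$. They have mean zero,
variance $1/N$ and fourth moment $\kappa/N^2$, where
$\kappa=\frac1{p(1-p)}-3\ge1$. For $\xv=(x_1,\xv')$ and $\yv=(y_1,\yv')=G\xv$,
the two block rows of $(zI-\na)\yv=\xv$ give
\begin{align}\label{eq:schur}
\yv'=R\xv'+y_1R\wv,\qquad (z-q)\,y_1=x_1+\wv^TR\xv' .
\end{align}
Taking coordinate vectors for $\xv$, we find $G_{11}=1/(z-q)$, and
$G_{jj}=R_{jj}+(R\wv)_j^2/(z-q)$ for every other node $j$. Since
$\im(z-q)=\eta(1+\|R\wv\|^2)$ by Equation~\ref{eq:basic},
\begin{align}\label{eq:trace}
|\tr G-\tr R|\le\frac{1+\|R\wv\|^2}{|z-q|}\le\frac1\eta .
\end{align}
This bound is deterministic. It holds for the deletion of any index from any
real symmetric matrix with zero diagonal.

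\medskip\noindent
\emph{Step 2: the variance of $q$.} We have $E[q\mid M]=\tr R/N$, and
\[
q-\frac{\tr R}{N}=\sum_jR_{jj}\Bigl(w_j^2-\frac1N\Bigr)
+2\sum_{j<k}R_{jk}w_jw_k .
\]
Given $M$, the terms on the right are uncorrelated. Hence
\[
\var(q\mid M)\le\frac{\kappa+1}{N^2}\sum_{j,k}|R_{jk}|^2
\le\frac{\kappa+1}{N\eta^2}.
\]
Next, $\tr R$ is a function of the $N$ independent half rows $(M_{jk})_{k>j}$.
Changing the $j$th of these does not affect the matrix obtained from $M$ by
deleting index $j$. By Equation~\ref{eq:trace} it therefore changes $\tr R$ by
at most $2/\eta$, and Result~\ref{res:ES} gives $\var(\tr R/N)\le2/(N\eta^2)$.
Adding the two contributions,
\begin{align}\label{eq:var}
\var(q)\le\frac{\kappa+3}{N\eta^2}=\frac1{d\eta^2}.
\end{align}

\medskip\noindent
\emph{Step 3: taking expectations.} We use Equation~\ref{eq:schur} with
$\xv=(1,0,\dots,0)^T$ and with $\xv=\one$. The law of $\na$ is invariant under
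relabeling the nodes, so in these two cases $E[y_1]$ equals, respectively,
\[
m:=E[\tr G]/n\qquad\text{and}\qquad s:=E[\e^TG\e].
\]
In both cases $E|y_1|^2\le\eta^{-2}$. Indeed, in the first case $y_1=G_{11}$,
and in the second the same invariance gives
$E|y_1|^2=E\|G\one\|^2/n=E\|G\e\|^2$. In both cases we also have
$E[(z-q)y_1]=1$, because $\wv$ is centered and independent of $R$. Setting
$b:=z-E[q]$, we obtain from the Cauchy--Schwarz inequality and
Equation~\ref{eq:var} that
\[
\bigl|b\,E[y_1]-1\bigr|=\bigl|E[(q-E[q])\,y_1]\bigr|
\le\frac1{\sqrt d\,\eta^2}\to0 .
\]
That is, $bm\to1$ and $bs\to1$.

By Equation~\ref{eq:trace} and $|m|\le1/\eta$, we have
$E[q]=E[\tr R]/N=m+O(1/(n\eta))$, and so $m=2-b+o(1)$. If $b\to0$ along a
subsequence, then $bm\to0$ along it, a contradiction. Thus $b$ stays away from
zero, and $bs\to1$ gives $s=O(1)$. Finally, by Equation~\ref{eq:basic},
$\eta\,E\|G\e\|^2=-\im s=O(1)$.
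\end{proof}

The theorem follows by combining the two lemmas.

\subsection{Proof of Theorem~\ref{thm:TW}}
\begin{proof}
Let $c_n:=n(p-\ph)/\sqrt d$. From the definitions,
\begin{align}\label{eq:plugin}
\na'=\sqrt{\frac{p(1-p)}{\ph(1-\ph)}}\,
\Bigl(\na+c_n\e\e^T-\frac{c_n}{n}I\Bigr).
\end{align}
Since $\ph$ has mean $p$ and variance $2p(1-p)/(n(n-1))$, we have
$c_n=O_P(n^{-1/2})$, and the square root in Equation~\ref{eq:plugin} is
$1+O_P(1/n)$.

Take $\eta=n^{-1/5}$ and $z=2+i\eta$. Then $d\eta^4\to\infty$, so
Lemma~\ref{lem:res} and Markov's inequality give $\|G\e\|^2=O_P(1/\eta)$.
Equation~\ref{eq:known} gives $|z-\lambda_1(\na)|+2|c_n|=O_P(\eta)$. By
Lemma~\ref{lem:det},
\begin{align}\label{eq:shift}
\lambda_1(\na+c_n\e\e^T)-\lambda_1(\na)
=O_P\bigl(n^{-1/2}\cdot\eta^2\cdot\eta^{-1}\bigr)=O_P(n^{-1/2}\eta).
\end{align}
Together with Equation~\ref{eq:plugin}, this shows that
$\lambda_1(\na')=\lambda_1(\na)+O_P(n^{-7/10})$. As $7/10>2/3$, the theorem
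follows from Equation~\ref{eq:known} and Slutsky's lemma.
\end{proof}

\section{Discussion}
We have obtained the null distribution of the Bickel--Sarkar statistic for
every fixed $p\in(0,1)$, controlling the estimation of $p$ by second moments
alone. The argument counts no eigenvalues and needs no large deviation bounds.
It also handles the zero diagonal directly, whereas the original proof has to
extend the isotropic delocalization theorem to cover it. The price is a weaker
intermediate estimate: the shift in Equation~\ref{eq:shift} is bounded by
$O_P(n^{-7/10})$, where \citet{BS} obtain $o_P(1/n)$. This has no effect on the
theorem.

Like the earlier authors, we take Result~\ref{res:LY} as given. It is a deep
theorem, and its own proof uses local laws. Its statement, however, says nothing
about eigenvectors or perturbations. We use it to identify the limit, and all
that Equation~\ref{eq:shift} needs from it is the rough location
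$\lambda_1(\na)=2+O_P(\eta)$.

Finally, the same proof allows $p$ to decay. Let
$n^{-1/3+\epsilon}\le p\le1/2$ for some $\epsilon>0$. In this range
Equation~\ref{eq:known} still holds; see \citet{EKYY} and
\citet[Theorems 2.9 and 2.10 of the preprint]{LS}. Since $d\gg n^{2/3}$, we can
choose $\eta$ with $d^{-1/4}\ll\eta\ll n^{-1/6}$. The proof of
Lemma~\ref{lem:res} used only $\eta\to0$ and $d\eta^4\to\infty$, and
$E[c_n^2]=2n/(n-1)^2$ for every $p$. Hence Equation~\ref{eq:shift} remains
valid, and its right side is $o_P(n^{-2/3})$. The square root in
Equation~\ref{eq:plugin} is now $1+O_P((nd)^{-1/2})=1+o_P(n^{-2/3})$. So the
conclusion of Theorem~\ref{thm:TW} holds throughout this range.

\begin{thebibliography}{99}

\bibitem[Bai(1993)]{Bai}
Bai, Z.~D. (1993). Convergence rate of expected spectral distributions of large
random matrices. Part I. Wigner matrices. \emph{Ann. Probab.} 21, 625--648.

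\bibitem[Bai and Silverstein(2010)]{BaiSil}
Bai, Z.~D. and J.~W. Silverstein (2010). \emph{Spectral Analysis of Large
Dimensional Random Matrices} (2nd ed.). Springer.

\bibitem[Bickel and Sarkar(2016)]{BS}
Bickel, P.~J. and P.~Sarkar (2016). Hypothesis testing for automated community
detection in networks. \emph{J. R. Stat. Soc. Ser. B} 78, 253--273. Preprint
arXiv:1311.2694 (2013).

\bibitem[Bloemendal et~al.(2014)]{BEKYY}
Bloemendal, A., L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin (2014).
Isotropic local laws for sample covariance and generalized Wigner matrices.
\emph{Electron. J. Probab.} 19, no.~33.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., G.~Lugosi, and P.~Massart (2013). \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Erd\H{o}s et~al.(2009)]{ESY}
Erd\H{o}s, L., B.~Schlein, and H.-T. Yau (2009). Local semicircle law and
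complete delocalization for Wigner random matrices. \emph{Comm. Math. Phys.}
287, 641--655.

\bibitem[Erd\H{o}s et~al.(2012a)]{EKYY}
Erd\H{o}s, L., A.~Knowles, H.-T. Yau, and J.~Yin (2012a). Spectral statistics
of \er\ graphs II: Eigenvalue spacing and the extreme eigenvalues.
\emph{Comm. Math. Phys.} 314, 587--640.

\bibitem[Erd\H{o}s et~al.(2012b)]{EYY}
Erd\H{o}s, L., H.-T. Yau, and J.~Yin (2012b). Rigidity of eigenvalues of
generalized Wigner matrices. \emph{Adv. Math.} 229, 1435--1515.

\bibitem[He et~al.(2025)]{HHW}
He, Y., J.~Huang, and C.~Wang (2025). Extremal eigenvectors of sparse random
matrices. arXiv:2501.16444.

\bibitem[Hu et~al.(2026)]{HCZ}
Hu, J., D.~Chen, and J.~Zhu (2026). From simple to composite perturbations: A
unified decomposition framework for stochastic block models. arXiv:2604.06445.

\bibitem[Knowles and Yin(2013)]{KY}
Knowles, A. and J.~Yin (2013). The isotropic semicircle law and deformation of
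Wigner matrices. \emph{Comm. Pure Appl. Math.} 66, 1663--1749.

\bibitem[Lee and Schnelli(2018)]{LS}
Lee, J.~O. and K.~Schnelli (2018). Local law and Tracy--Widom limit for sparse
random matrices. \emph{Probab. Theory Related Fields} 171, 543--616. Preprint
arXiv:1605.08767.

\bibitem[Lee and Yin(2014)]{LY}
Lee, J.~O. and J.~Yin (2014). A necessary and sufficient condition for edge
universality of Wigner matrices. \emph{Duke Math. J.} 163, 117--173.

\bibitem[Lei(2016)]{Lei}
Lei, J. (2016). A goodness-of-fit test for stochastic block models.
\emph{Ann. Statist.} 44, 401--424.

\bibitem[Pastur(1972)]{Pastur}
Pastur, L.~A. (1972). On the spectrum of random matrices.
\emph{Theoret. and Math. Phys.} 10, 67--74.

\bibitem[Xia and Bai(2016)]{XB}
Xia, N. and Z.~D. Bai (2016). Convergence rate of eigenvector empirical
spectral distribution of large Wigner matrices. arXiv:1611.06744.

\end{thebibliography}
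\end{document}
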